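# The Error Coding Method with Binned Greedy Trees: Asymptotically Independent Errors in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The error coding (ECOC) method trains $B$ binary classifiers on recodings of one training set, and its usual justification assumes that their errors are independent. We prove this assumption, in the large sample limit, for deterministic greedy Gini trees. The trees search between $r$ and $2r$ equal bins per predictor in each node, where $r\ge2$ is any fixed power of two, and are grown to purity or to a fixed leaf size. We require at least two predictors, a density bounded above and below on a cube, posterior probabilities bounded away from zero, and a fixed code whose columns give distinct splits of the classes.

For trees grown to purity there are two consequences. With label noise $\tau$, a code of distance $\Delta$ has limiting excess error at most of order $\tau^{\Delta/2}$, against at least $\tau$ for a single tree under uniform noise, both up to logarithms. At any noise level, for $k\ge4$ classes and $B<2^{k-1}$, a variant of James and Hastie's Substitution method comes within $O(\sqrt{\log k/B})$ of the Bayes error rate.

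## 1 Introduction

The ECOC method of Dietterich and Bakiri (1995) turns a two class Base Classifier into a $k$ class classifier.

- Choose a $k$ by $B$ matrix $Z$ of zeros and ones.
- For each column $b$, give the training points of class $i$ the label $Z_{ib}$ and fit the Base Classifier.
- At a test point let $\hat p_b$ be the fitted probability of label one. Choose the class minimizing $\sum_b|\hat p_b-Z_{ib}|$.

With trees the gains can be large. This is puzzling, because all the trees see the same data, and one mislabeled point corrupts many columns at once. Kong and Dietterich (1995) attributed the gains, on experimental grounds, to the trees making different errors. With nearest neighbors the errors are strongly correlated and coding does not help (Ricci and Aha (1998)). James and Hastie (1998) reduced the question, under a semi-parametric model, to whether the correlation between two trees is small. They supported this by simulation and by an appeal to the instability of trees.

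Later theory has worked around the question. Bounds that allow arbitrary dependence control the final error by the average binary error or regret (Guruswami and Sahai (1999), Allwein et al. (2000), Langford and Beygelzimer (2005)). Bounds that decay exponentially with the length of the code postulate a model for the errors (Nguyen et al. (2021), Kumoi et al. (2026)). For forests of deep trees, decorrelation is obtained from subsampling or randomized splits, together with further hypotheses or restrictions on the use of the labels (Scornet et al. (2015), Wager and Athey (2018), Arnould et al. (2023)).

In this paper we show that recoding alone is enough. For the trees and distributions of Section 2.1, $B$ trees grown on one training set behave in the limit as if each had a training set of its own. We know of no earlier proof of this for a greedy tree.

The reason is geometric. In two or more dimensions a box of volume about $1/n$ around the test point can have many shapes, and boxes of very different shapes contain different training points. This geometry underlies the potential nearest neighbors of Lin and Jeon (2006). We prove that a greedy tree moves through the shapes like a random walk, and that any change of coding sends it to a distant shape.

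Section 2 states the results. Section 3 proves independence, and Section 4 proves the error bounds.

## 2 The Trees and the Coding Matrix

### 2.1 The Base Classifier

The training set consists of $n$ independent observations, and $X$ is an independent test point. Throughout we make the following assumption.

**Assumption 1** *The predictor has a density $f$ on $[0,1)^d$, $d\ge2$, which is bounded above and away from zero. The posteriors $q_i(x)$ are measurable and $\eta=\inf_{i,x}q_i(x)>0$.*

Logarithms are to base two. Fix a power of two $r\ge2$ and a leaf size $\ell\ge1$.

**Tree Algorithm**

- Divide each side of the root into $r$ equal bins. The *candidate* splits of a node are its interior bin boundaries, in all coordinates.
- Suppose a candidate gives children with $n_-$ and $n_+$ points and label count vectors $v_-$ and $v_+$. Its *score* is
$$S=\sqrt{\frac{n_-n_+}{n_-+n_+}}\ \|w\|_2,\qquad w=\frac{v_-}{n_-}-\frac{v_+}{n_+},$$
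with $S=0$ if a child is empty. Thus $S^2$ is the Gini gain. Choose the highest score. Break ties by the lowest coordinate and then by the lower median of the tied thresholds.
- Each child inherits its bins. If it has fewer than $r$ in some coordinate, halve them repeatedly until it has at least $r$.
- Stop when a node is pure or has at most $\ell$ points.

This is unpruned CART with thresholds searched to a fixed relative precision, which may be as fine as we like. When $\ell=1$ we call the tree *fully grown*.

Let tree $b$ be grown on the labels from column $b$. Its *report* $O_b$ at $x$ is the vector of the $k$ original class counts in the leaf of $x$, or in the parent if that leaf is empty. The report determines $\hat p_b$. It also determines the class proportions $p_{ib}$, which the Substitution method of James and Hastie (1998) averages over $b$.

### 2.2 Deterministic Coding Matrix

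**Definition 1** *A coding matrix is proper if no column is constant and no two columns are equal or complementary.*

Put $T=\lfloor\log n\rfloor$ and $\theta_n(x)=n2^{-T}f(x)(q_1(x),\dots,q_k(x))$. Distances between laws are in total variation. All limits are as $n\to\infty$ with everything else fixed, unless stated otherwise.

**Theorem 1** *Under Assumption 1, let $Z$ be proper. There are laws $\Lambda_b(\theta)$, depending only on $\theta$, column $b$, $d$, $r$ and $\ell$, such that*
$$E_X\Big\|\operatorname{Law}(O_1,\dots,O_B\mid X)-\bigotimes_{b=1}^B\Lambda_b(\theta_n(X))\Big\|\longrightarrow0 .$$
*In particular, the joint law of the reports is asymptotically the same as when the trees are grown on $B$ independent training sets.*

Two columns need only differ in a single class, however rare. The condition on the dimension matters. With one predictor, an exact fully grown CART tree is the nearest neighbor rule, so all the trees consult the same point.

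Independence allows the code to correct errors in the way that was originally intended.

**Theorem 2** *Under Assumption 1, let the trees be fully grown and suppose $\max_iq_i(x)\ge1-\tau$ everywhere, where $\tau<1/2$. If $Z$ is proper and its rows have minimum Hamming distance $\Delta$, then*
$$\limsup \Pr(\text{ECOC}\ne\text{Bayes class})\le(k-1)\big(C\tau\log^{d+2}(2/\tau)\big)^{\Delta/2},$$
*where $C$ depends only on $d$ and $r$. If every class other than the Bayes class has posterior $\tau/(k-1)$, then the fully grown $k$ class tree satisfies*
$$\liminf \Pr(\text{tree}\ne\text{Bayes class})\ge c\,\tau/\log^d(2k/\tau),$$
*where $c>0$ depends only on $d$, $r$ and $\sup f/\inf f$.*

Excess error rates lie between $1-2\tau$ and $1$ times these probabilities. So under uniform label noise, any proper code with $\Delta\ge3$ beats the single tree in the limit once $\tau$ is small.

### 2.3 Random Coding Matrix

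Theorem 1 bounds the covariance on which James and Hastie based their explanation.

**Corollary 1** *Under Assumption 1, if the entries of $Z$ are independent fair bits, then for each class $i$*
$$\limsup E_X|\operatorname{Cov}(p_{i1},p_{i2}\mid X)|\le2^{1-k},$$
*where the covariance is over both the training set and $Z$.*

*Proof.* Given $X$, the two conditional means given $Z$ depend on different columns and are independent. So only the conditional covariance given $Z$ contributes. It vanishes in the limit if the two columns form a proper matrix. Otherwise it is at most $1/4$ in size, and this happens with probability at most $6\cdot2^{-k}$. ∎

A fully grown tree may be biased, so independence alone need not bring us near the Bayes rate when the noise is large. However, a tree cannot favor one of two classes to which its column gives the same label. This suggests comparing two classes through exactly the columns that ECOC ignores.

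**Paired Substitution Algorithm**

- Draw $B$ columns without replacement from the $2^{k-1}-1$ nonzero binary vectors with first entry zero, and grow their trees.
- Compute $U_{ii'}=B^{-1}\sum_b1\{Z_{ib}=Z_{i'b}\}(p_{ib}-p_{i'b})$.
- Classify to $\arg\max_i\min_{i'\ne i}U_{ii'}$.

**Theorem 3** *Under Assumption 1, for $k\ge4$, $B<2^{k-1}$ and fully grown trees, the expected error rate of Paired Substitution satisfies*
$$\limsup\,(\text{error rate})\le\text{Bayes error rate}+C\sqrt{\log k/B},$$
*where $C$ depends only on $d$ and $r$.*

With all the columns, the bound on the excess is exponentially small in $k$, although every tree interpolates its noisy labels.

## 3 Why are the trees independent?

We first show that the cells a tree selects behave almost like fixed cells, and that they shrink. Deep in the tree the data then resemble white noise, for which the shape of the cell performs a random walk.

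Three standard devices are used. They are the splitting construction of Nummelin (1978), the comparison of two walks in one random environment (as in Bolthausen and Sznitman (2002)), and hypercontractivity as a route to chaos (see Chatterjee (2014)).

### 3.1 Selected cells and fixed cells

An interval has *level* $h$ if it consists of $m$ consecutive intervals of the grid $2^{-h}r^{-1}\mathbb Z$, with $r\le m<2r$. Its length lies in $[2^{-h},2^{1-h})$. A *cell* $R$ is a product of such intervals in the cube. It has a level vector $h(R)$ and level $|h(R)|=\sum_jh_j(R)$. Every node is a cell, and a tree can be grown from any cell as root.

We use the following elementary facts.

- A split raises the level by at most $\log r$, and a path has at most $C$ cells of any one level.
- A cell of level at least $t-s$ contains at most $C(1+s)^d$ cells of level $t$ that contain a given point.
- Up to dyadic rescaling and translation there are finitely many types of cell.

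Fix $x$ and follow its path forever, ignoring the stopping rule. Let $R_t$ be the first cell on the path with level at least $t$. Let $K_t$ be the union of all cells of level at least $t$ containing $x$. On $K_t$ we have $\prod_j|y_j-x_j|\le2^{d-t}$. Markov's inequality for $\prod_j|y_j-x_j|^{-1/2}$ therefore gives
$$\operatorname{vol}(R\cap K_t)\le C2^{-s/2}\operatorname{vol}(R)\qquad\text{if }x\in R\text{ and }|h(R)|=t-s. \tag{1}$$

We take the sample size to be Poisson with mean $n$, and justify this at the end of the subsection. The data $D$ are then independent on disjoint sets.

We also grow trees on Gaussian white noise $W$. There the score of a candidate is $|W(u)|$, where the *contrast* $u$ is the mean zero function of unit $L^2$ norm on the cell that is constant on each child.

Lemmas 1 and 2 hold for binary and $k$ class trees, and also for $d=1$. For fixed $x$ they remain true if one fixed training point is added. They hold for white noise with $\eta=1$ and $N=\infty$. Their constants depend only on $d$, $r$ and $\sup f/\inf f$.

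**Lemma 1** *Let $R$ be a fixed cell with expected count $N$.*

*(a) The probability that some two candidates have scores within $\varepsilon$ is at most $C\eta^{-3}(\varepsilon+N^{-1/2})$.*

*(b) Resampling the data in a subset of relative volume $\delta$ changes the chosen split with probability at most $C\eta^{-3}\delta^{1/4}$.*

*Proof.* Call the counts *regular* if every child of every candidate has between $cN$ and $2N$ points. This fails with probability at most $C/N$. On regular counts each score is Lipschitz in $(v_-,v_+)$, with constant $C/\sqrt N$ for the $\ell^1$ norm.

(a) Fix two candidates with scores $S$ and $S'$. There are two boxes of relative volume at least $c$ lying on opposite sides of the first candidate and on the same side of the second. For labels $i\ne i'$, consider the move that changes one label from $i'$ to $i$ in the box on the minus side, and one from $i$ to $i'$ in the other box. The move and its inverse divide the count configurations into lines. Along a line $S'$, $n_-$ and $n_+$ are constant and $w$ is affine, so $S$ is convex.

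The entries of $w$ sum to zero, so some ordered pair has $w_i-w_{i'}\ge\|w\|_2/\sqrt k$. For that pair the right derivative of $S$ at a regular configuration is at least $c/\sqrt{kN}$. By convexity, a line has at most $1+C\varepsilon\sqrt{kN}$ configurations with such a derivative and with $|S-S'|\le\varepsilon$.

The move shifts four independent Poisson variables, each of mean at least $c\eta N$, by one. It therefore changes their law by at most $C/\sqrt{\eta N}$. This distance bounds the sum, over lines, of the largest probability on the line. Now sum over pairs of labels and candidates, and use $k\le1/\eta$.

(b) The counts change by at most $C\sqrt{k\delta N}$ in expected $\ell^1$ norm. So no score moves by more than $\delta^{1/4}$, except with probability $C\sqrt k\,\delta^{1/4}+C/N$. With (a) this proves the claim for $N\ge\delta^{-1/2}$. For smaller $N$, the subset is empty in both samples except with probability $C\delta^{1/2}$.

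For white noise, the variables $W(u\pm u')$ have bounded densities, and resampling changes $W(u)$ by a centered normal variable of variance at most $C\delta$. ∎

Let $D^t$ be $D$ with its part in $K_t$ replaced by an independent copy.

**Lemma 2** *(a) $\beta(t,s):=\Pr\big(R_{t-s}(D)\ne R_{t-s}(D^t)\big)\le C\eta^{-3}2^{-s/10}$.*

*(b) For each cell $R$ of level $t$, let $E(R)$ be an event determined by $x$, the data in $R$ and independent randomness, with probability at most $\varepsilon\le1$. The probability that $E(R)$ occurs for some level $t$ cell on the path is at most*
$$C\varepsilon\log^d\big(2/(\varepsilon\eta)\big).$$
*The same holds at the random point $X$ if $\varepsilon$ bounds $\Pr(E(R)\mid X\in R)$.*

*Proof.* The sample $D^t$ is independent of the part of $D$ in $K_t$. Except with probability $\beta(t,s)$, the level $t$ cells on the path lie inside $R_{t-s}(D^t)$. So for every $s$, the probability in (b) is at most
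$$C(1+s)^d\varepsilon+\beta(t,s). \tag{2}$$

We prove $\beta(t,s)\le A2^{-s/10}$ by induction on $t$. It is trivial up to the level of the root. If the two cells in (a) differ, then $D$ and $D^t$ choose different splits at a cell of level $t-i$ on the path of $D$, for some $i>s$. For a fixed cell this has probability at most $C\eta^{-3}2^{-i/8}$, by (1) and Lemma 1(b). Apply (2) at level $t-i$, with $i+s_0$ in place of $s$ and with a further independent copy. This gives
$$\beta(t,s)\le\sum_{i>s}\Big(C\eta^{-3}(1+i+s_0)^d2^{-i/8}+A2^{-(i+s_0)/10}\Big).$$
The right side is at most $A2^{-s/10}$ if $s_0$ is a large constant and $A$ is a large multiple of $\eta^{-3}$. This proves (a). Taking $s=\lceil10\log(1/(\varepsilon\eta^3))\rceil$ in (2) proves (b) for fixed $x$.

For random $X$, note that $(X,D^t)$ has the law of $(X,D)$. Given $D$, the cells $R_{t-s}$ form a partition that does not depend on $X$. Hence for any $g\ge0$,
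$$E\sum_{R}g(R,X)\le C(1+s)^d\max_RE[g(R,X)\mid X\in R], \tag{3}$$
where the sum is over level $t$ cells with $X\in R\subset R_{t-s}(D^t)$. This gives (2) again. ∎

**Fixed sample size.** Realize the samples of size $n$ and of Poisson size $n'$ as initial segments of one sequence. By (1), $K_{3T}$ is empty in both with probability tending to one. There are $O(\log^dn)$ cells of lower level containing $x$.

In such a cell with $N<n^{1/4}$, the samples coincide except with probability $O(n^{-1/4})$. If $N\ge n^{1/4}$, multiply the Poisson counts by $n/n'$, which does not affect the best split. On the event $n/2\le n'\le2n$, a variance calculation shows that they then differ from the fixed size counts by $O(\sqrt N\,n^{-1/4})$ in mean. By the Lipschitz bound and Lemma 1(a), the splits agree except with probability $O(n^{-1/8})$.

With probability tending to one, none of these larger cells or their children is a leaf. So the two reports agree with probability tending to one, uniformly in $x$. It is therefore enough to prove all our theorems for Poisson samples.

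### 3.2 The cells shrink

For the rest of Section 3 the trees are binary, and constants may also depend on $k$, $B$, $\ell$, $\eta$ and the bounds on $f$.

Jessen, Marcinkiewicz and Zygmund (1935) proved the following for any bounded measurable function. At almost every $x$, its averages over axis-parallel boxes containing $x$ converge to its value at $x$ as their diameters tend to zero.

Let $J$ be a proper subset of the coordinates, possibly empty. View $(fq_i)_i$ as a function of the other coordinates with values in $L^1([0,1)^J)^k$, and apply the theorem to its distance from each element of a countable dense set. For almost every $x$ we obtain:

> **(F)** Consider cells containing $x$ with bounded expected count, whose sides in $J$ are bounded below and whose other sides tend to zero. The data in such a cell are within $o(1)$ of the Poisson process obtained by freezing the coordinates outside $J$ at $x$ in the intensity.

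**Lemma 3** *For almost every $x$, the diameter of $R_T$ tends to zero in probability. Hence so does that of $R_{T-L}$ for fixed $L$.*

*Proof.* Suppose not. Then along a subsequence there are a nonempty proper set $J$ and an event of probability bounded below on which the sides of $R_T$ in $J$ stay bounded below and the others tend to zero. On this event at most $M$ splits above $R_T$ use a coordinate in $J$, for some constant $M$. So one of the $M+1$ consecutive stretches of $L$ levels ending at level $T-L$ contains no such split.

By Lemma 2(b) and (F) it suffices to prove the following. Start from a fixed cell in which the intensity does not depend on the coordinates outside $J$, and suppose expected counts stay above $c2^L$ for the next $L$ levels. Then the probability of no split in $J$ during these levels tends to zero as $L\to\infty$.

Until it first splits in $J$, the tree agrees with the tree restricted to the other coordinates. Call a cell on the restricted path *good* if its best restricted score is at most $H$ and every restricted candidate child has between $cN$ and $2N$ points of each label. Apply Lemma 2(b) to the restricted tree. If $H$ and $L$ are large, then with probability close to one at least half of the cells in the stretch are good. There are then at least $cL$ good cells.

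Condition on the labels and the coordinates outside $J$, and fix one candidate threshold in $J$. Points fall to its left independently, with probabilities bounded away from zero and one. Reveal these outcomes from the innermost cell of the stretch outwards.

At a good cell this candidate has score at least $c|n_{1-}-n_{0-}n_1/n_0|/\sqrt N$. Here $n_0,n_1$ count the two labels and $n_{0-},n_{1-}$ count those on the left. The discarded child contributes to $n_{1-}$ a new binomial variable with at least $cN$ trials. By the central limit theorem, for large $L$ the score exceeds $H$ with conditional probability at least $c(H)>0$. The chance that this never happens is at most $(1-c(H))^{cL}$. Let $L$ and then $H$ tend to infinity. ∎

### 3.3 Trees grown on white noise

Let $\mathcal A(R)\subset L^2(R)$ consist of the sums $\sum_jg_j(y_j)$ with each $g_j$ constant on bins. The *state* of $R$ is the projection $\xi$ of $W$ on $\mathcal A(R)$. It determines the split of $R$.

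Bins are nested. So the event that the path follows a given route to $R$ depends only on the state of $R$ and the noise outside $R$. Given these, the noise in $R$ is white noise conditioned on its state. This is the Markov property used below.

Call the noise in a cell *standard* if its state is uniform on the unit ball and, given the state, it is conditioned white noise. This law has bounded density with respect to white noise.

Call a cell *dyadic* if its sides are dyadic intervals. The relative position of $x$ in such a cell is $\sigma^hx=(2^{h_j}x_j\bmod1)_j$, where $h$ is the level vector. Write $e_j$ for the coordinate vectors and $\mathbf 2=(2,\dots,2)$.

**Lemma 4** *Using auxiliary coins we can mark dyadic cells on the white noise path so that the following hold.*

*(a) For every $x$ there are almost surely infinitely many marks. Whether a given cell is reached and marked does not depend on the position of $x$ within it.*

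*(b) Given the path and marks up to a marked cell, and the noise outside the preceding marked cell, the noise inside it is standard.*

*(c) From a marked cell in which $x$ has relative position $y$, let $\kappa(y,u)$ be the probability that the next mark increases the level vector by $u$. Then $\kappa(y,u)$ depends only on the first $u_j$ binary digits of each $y_j$, and is symmetric under permutations of the coordinates. Moreover $\sum_u|u|\int\kappa(y,u)\,dy<\infty$ and*
$$\kappa(y,u)\ge c\quad\text{for }u=\mathbf 2+e_j\text{ and }u=\mathbf 2+e_j+e_{j'},\quad j\ne j'. \tag{4}$$

*Proof.* Divide the path into blocks of $m$ splits, where a fair coin chooses $m=2d+1$ or $2d+2$ for each block. Call a route $Q_0\supset\dots\supset Q_m$ *eligible* if successive splits use different coordinates and $Q_m$ is dyadic.

For each $x$, each first split and either $m$, an eligible route containing $x$ exists. Indeed, cycle twice through the coordinates, cutting at the two ends of the bin containing $x_j$, and use midpoint cuts for any splits left over.

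Fix an eligible route, and a state $\xi$ of $Q_0$ that selects its first split. We claim that, on the event that the route is followed, the state $\xi'$ of $Q_m$ has density at least $c(\|\xi\|)>0$ on the unit ball. Here $c(\cdot)$ is nonincreasing.

A function in $\mathcal A(Q_0)$ that vanishes on $Q_0\setminus Q_1$ depends only on the first split coordinate. If it also vanishes on $Q_1\setminus Q_2$ it is zero. Thus $\mathcal A(Q_0)\cap\mathcal A(Q_m)=\{0\}$, and $\xi'$ is a nondegenerate Gaussian given $\xi$. It remains to bound from below the probability of the route given $\xi$ and $\xi'$.

For $1\le i<m$, let $g_i$ be the product of the contrasts of the splits of $Q_{i-1}$ and $Q_i$, each viewed as a function of its own coordinate on $Q_{i-1}$. Set $g_i=0$ elsewhere. Then $g_i$ is orthogonal to $\mathcal A(Q_0),\dots,\mathcal A(Q_{i-1})$. On $Q_i$ it is a nonzero multiple of the desired contrast, and on $Q_{i+1}$ it is constant.

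Add $g=\sum t_ig_i$ to the noise. Only $t_i$ affects the scores at $Q_i$, and distinct contrasts are not parallel. So the route is followed if all $|t_i|$ are large relative to the original states. With conditional probability at least $1/2$, those states are bounded in terms of $\|\xi\|$. As there are at least two coefficients, we can choose them large and also make $g$ vanish on $Q_m$. Then $g$ is orthogonal to both $\mathcal A(Q_0)$ and $\mathcal A(Q_m)$. The Gaussian shift formula and Cauchy–Schwarz show that the route has conditional probability at least $e^{-\|g\|^2}/4$. There are finitely many types of route, so the claim follows.

After an eligible block, mark $Q_m$ with probability $c(\|\xi\|)1\{\|\xi'\|\le1\}$ divided by the density in the claim. This gives (b), the second sentence of (a), and the dependence and symmetry of $\kappa$. Routes made of midpoint cuts give (4), since each midpoint cut wins on an open subset of the unit ball.

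Every window of $C$ levels contains the start of a block. By Lemma 2(b), the state there has norm at most $H$ with probability tending to one as $H\to\infty$, uniformly over windows. This holds for standard noise too. So the starting norms almost surely have a finite lower limit, and the conditional Borel–Cantelli lemma gives infinitely many marks.

Likewise every window of $2C$ levels contains a mark with probability at least $c$. For uniform $y$, each step uses only the digits that it passes, so the increments are independent and identically distributed. The elementary renewal theorem shows that their mean is finite. ∎

### 3.4 The shape of the cell spreads out

Consider the walk on $\mathbb N^d$ that starts at $0$ and moves from $h$ to $h+u$ with probability $\kappa(\sigma^hy,u)$. Write $P_y$ and $E_y$ for its law given $y$. Let $Y_t$ be its first position with $|Y_t|\ge t$, let $o_t=|Y_t|-t$, and let $Y_t^J$ denote its coordinates in $J$.

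For uniform $y$ this is an ordinary random walk, and $\sigma^{Y_t}y$ is uniform and independent of $Y_t$. By (4) and the renewal theorem (Feller (1968), Chapter XIII), $o_t$ has a limit law $\omega$. However, all our trees share one test point, so we need the walk to spread out *given* $y$.

**Lemma 5** *As $t\to\infty$:*

*(a) For every nonempty $J$, $\ a_t(J):=\int\sum_aP_y(Y_t^J=a)^2\,dy\to0$.*

*(b) For bounded measurable $\phi$, $\ E_y\phi(\sigma^{Y_t}y,o_t)\to\sum_o\omega(o)\int\phi(z,o)\,dz$ in $L^2(dy)$.*

*Proof. Step 1.* Take two walks whose uniform points $y,y'$ agree in $J$ and are otherwise independent. Let the walks be independent given $y,y'$. We show that the probability $\bar a_t(J)$ that they have the same $Y_t^J$ tends to zero.

Say that they *meet* at level $t$ if they visit positions $h,h'$ with $|h|=|h'|=t$ and $h^J=h'^J$. After a meeting the unused digits have their original joint law. So the meeting levels form a renewal process, possibly terminating.

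Suppose its mean spacing is finite. Choose $j\in J$ and $j'\ne j$, which is possible as $d\ge2$. The bound (4) is uniform in the digits. Hence walks started at $\mathbf 2+e_j$ and $\mathbf 2+e_{j'}$, with the same law for $(y,y')$, first meet at a level of finite mean.

Generate the second walk from its own standard noise and coins. Consider the filtration that contains from the outset this noise, these coins and the coordinates of $y'$ outside $J$, and that reveals the steps of the first walk and the digits of $y$ up to its position. By Lemma 4(a), whether the second walk visits $h'$ depends on $y'$ only through its digits up to $h'$. So the first meeting is a stopping time, and each increment of the first walk is independent of the past of this filtration.

By symmetry, $\Gamma(h)=d\,h_j-|h|$ has increments of mean zero. Wald's identity shows that its mean at the meeting is $\Gamma(\mathbf 2+e_j)=d-1$. Exchanging the roles of the walks gives $\Gamma(\mathbf 2+e_{j'})=-1$. But the two walks have the same $\Gamma$ at a meeting, a contradiction.

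So the mean spacing is infinite, and by the renewal theorem the probability of meeting at level $t$ tends to zero.

Now suppose the walks have the same $Y_t^J$ and overshoots at most $H$. If $J$ contains every coordinate, they have met. Otherwise they meet within $CH$ levels with probability at least $c^{2H}$: let the higher take steps $\mathbf 2+e_j$ and the lower take steps $\mathbf 2+e_j+e_{j'}$ with $j'\notin J$. As the overshoots are tight, $\bar a_t(J)\to0$.

*Step 2.* Fix $J$, possibly empty, and suppose that (a) holds for all strictly larger sets. Define
$$V_t\phi(y,a)=E_y\big[\phi(\sigma^{Y_t}y,o_t)1\{Y_t^J=a\}\big],\qquad\|V_t\phi\|^2=\int\sum_aV_t\phi(y,a)^2\,dy .$$
Let $\bar\phi$ be the average of a bounded $\phi$ over the coordinates of $z$ outside $J$. We claim that
$$\|V_t(\phi-\bar\phi)\|\to0. \tag{5}$$
We have $\|V_t\phi\|^2\le E\phi(\sigma^{Y_t}y,o_t)^2$, and $o_t$ is tight. So it suffices to treat $\chi(z)1\{o=o'\}$, where $\chi$ is a finite product of binary digits, coded as $\pm1$, that involves a coordinate $j\notin J$. The squared norm is then a sum of terms
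$$\int P_y(Y_t=h)P_y(Y_t=h')\chi(\sigma^hy)\chi(\sigma^{h'}y)\,dy,\qquad h^J=h'^J .$$
If $h_j>h'_j$, the last digit of $y_j$ used by $\chi(\sigma^hy)$ appears in no other factor, and the term vanishes. The case $h_j<h'_j$ is symmetric. The remaining terms total at most $a_t(J\cup\{j\})$ in size. This proves (5).

*Step 3.* We prove (a) by downward induction on $J$. Fix $L$ and put $\phi_u(z,o)=P_z(Y^J_{L-o}=u)$. By the Markov property,
$$P_y(Y^J_{t+L}=a)=\sum_uV_t\phi_u(y,a-u).$$
Large $|u|$ contribute a small expected total mass, uniformly in $t$, for both $\phi_u$ and $\bar\phi_u$. So (5) lets us replace $\phi_u$ by $\bar\phi_u$ with an error tending to zero. When $J$ contains every coordinate there is nothing to replace. Jensen's inequality now gives
$$\limsup_t a_{t+L}(J)\le\sup_tE\sum_u\bar\phi_u(\sigma^{Y_t}y,o_t)^2=\sup_tE\,\bar a_{L-o_t}(J).$$
By Step 1 this tends to zero as $L\to\infty$.

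For (b), use (5) with $J$ empty to reduce to a function $g(o)$. We have $E_yg(o_{t+L})=E_y\psi(\sigma^{Y_t}y,o_t)$, where $\psi(z,o)=E_zg(o_{L-o})$. By (5) we may replace $\psi$ by its average over $z$. For large $L$ and bounded $o$, that average is close to $\sum_o\omega(o)g(o)$. ∎

### 3.5 Returning to the training data

In the *homogeneous model*, class $i$ is a Poisson process with constant intensity $2^T\theta_i$. We let $\theta$ range over a compact box $\Theta\subset(0,\infty)^k$ containing all values of $\theta_n(x)$.

Put $\pi_i=\theta_i/\sum_{i'}\theta_{i'}$ and $P_b=\sum_iZ_{ib}\pi_i$. From independent white noises $W_1,\dots,W_k$ form
$$W^b=\frac{\sum_i(Z_{ib}-P_b)\sqrt{\pi_i}\,W_i}{\sqrt{P_b(1-P_b)}} .$$
Each $W^b$ is white noise. The correlation of $W^b$ and $W^{b'}$ is that of the two labels of a class drawn from $\pi$. Since $Z$ is proper, its size is at most some $\rho<1$ on $\Theta$.

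**Lemma 6** *Given $x$, the homogeneous data can be built from $W_1,\dots,W_k$ so that the following holds. From any root of level at most $T-m$, the paths of tree $b$ and of $W^b$ agree down to $R_{T-m}$, and this cell has more than $\ell$ points of every class, except with probability $\varepsilon(m)$. Here $\varepsilon(m)\to0$ as $m\to\infty$, uniformly in $x$, $T$, $\theta$ and the root.*

*Proof.* For every $h$, cut coordinate $j$ at the points of $2^{-h}r^{-1}\mathbb Z$ within $2^{1-h}$ of $x_j$. Call the products of the resulting intervals *atoms*. Up to null sets, every cell containing $x$, every candidate child of it and every $K_t$ is a union of atoms. Inside a dyadic cell, the atoms depend only on the relative position of $x$. Each coordinate has boundedly many intervals at each dyadic distance from $x_j$. So within any cell containing $x$, the fourth roots of the relative volumes of the atoms sum to at most $C$.

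For each atom and class, generate the Poisson count of mean $\mu$ by the quantile transform of the standardized mass $G$ of the corresponding noise. Place the points uniformly in the atom. The quantile coupling minimizes mean absolute distance. The $L^1$ Berry–Esseen theorem (Esseen (1958)) and the trivial variance bound therefore give
$$E|\text{count}-\mu-\sqrt\mu\,G|\le C\min(1,\sqrt\mu)\le C\mu^{1/4}.$$
In a fixed cell with expected count $N$, the total error thus has mean at most $CN^{1/4}$.

Substitute in the score, and replace $n_-$ and $n_+$ by their means. Except with probability $CN^{-1/8}$, every candidate satisfies
$$S=\sqrt{2P_b(1-P_b)}\,|W^b(u)|+O(N^{-1/8}).$$
By Lemma 1(a) for white noise, the chosen splits differ with probability at most $CN^{-1/8}$. Apply Lemma 2(b) to the path of $W^b$ and sum over levels less than $T-m$. The statement about counts also follows from Lemma 2(b). ∎

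The next lemma says that a tree forgets where it started.

**Lemma 7** *In the homogeneous model, grow tree $b$ from a root whose level lies in $[T-L,T-L+\log r)$, and let $x$ be uniform in the root. Let $\mu$ be the conditional law of the report given $x$ and the data outside $K_{T-L+s}$. There is a law $\Lambda_b(\theta)$, continuous in $\theta$, such that for each fixed $s$*
$$E\|\mu-\Lambda_b(\theta)\|\to0\qquad(L\to\infty),$$
*uniformly in $\theta\in\Theta$, $T$ and the root.*

*Proof.* Use the coupling of Lemma 6 and mark the path of $W^b$. Fix $m$. Let $Q$ be the first marked cell of level at least $T-2m$, and let $O'$ be the report of the tree grown on the Poisson data from $Q$. By Lemma 6 and tightness of the overshoot, for large $L$ the true report equals $O'$ except with a probability that tends to zero as $m\to\infty$.

Inside $Q$ the noise $W^b$ is standard, and the $k-1$ orthogonal noises are white. So $O'$ has a law $F_\theta(z,o)$ determined by the relative position $z$ of $x$ in $Q$ and the overshoot $o$.

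Let $Q^*$ be the second marked cell of level at least $T-L+s$. Its depth below the root is tight, and given $Q^*$ the relative position $y$ of $x$ is uniform. By Lemma 4(b), conditioning also on the noise outside $K_{T-L+s}$ leaves the subsequent marks with law $P_y$. Lemma 5(b) then shows that the conditional law of $O'$ converges to
$$\Lambda^{(m)}(\theta)=\sum_o\omega(o)\int F_\theta(z,o)\,dz .$$
The convergence is in total variation because reports take countably many values.

For fixed $m$, $F_\theta$ is continuous in $\theta$, uniformly in $z$ and $o$. To see this, write it as an expectation under independent white noises, weighted by the bounded density of standard noise. That weight is $L^1$ continuous in $\theta$. The quantile construction is monotone, so changing $\theta$ to $\theta'$ alters a count in $Q$ with probability at most $2^{2m}\|\theta-\theta'\|_1$. The convergence is therefore uniform on $\Theta$.

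Finally let $m\to\infty$. The laws $\Lambda^{(m)}$ are uniformly Cauchy, since they all approximate $\mu$. Their limit is $\Lambda_b$. ∎

Write $R^b_t$ for the cells of tree $b$ at $X$ in the original model.

**Lemma 8** *For $b\ne b'$ and fixed $L$, $\ n\operatorname{vol}(R^b_{T-L}\cap R^{b'}_{T-L})\to0$ in probability.*

*Proof.* Cells with level vectors $h,h'$ intersect in volume at most
$$2^{\,d-(|h|+|h'|+\|h-h'\|_1)/2}.$$
Level vectors change by a bounded amount over a bounded number of levels. So it suffices to show that, for each $H$, the event
$$\mathcal E=\{\|h(R^b_T)-h(R^{b'}_T)\|_1\le H\}$$
has probability tending to zero.

Choose $s$, $m$ and a new $L$, and put $t=T-L$. By Lemma 2(a), except with probability $C2^{-s/10}$, the pair $(R^b_t,R^{b'}_t)$ is one of at most $C(1+s)^{2d}$ pairs $(R,R')$ determined by $X$ and $D^t$. Given $X$, this list is independent of the data in $K_t$. By Lemma 3 we need only consider pairs of vanishing diameter.

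For each such pair, (F) allows us to replace the data in $R\cup R'$ by homogeneous data, at a cost $o(1)$. By Lemma 6, at a further cost $2\varepsilon(m)$, we may use the paths of $W^b$ and $W^{b'}$ down to level $T-m$. On $\mathcal E$ their level vectors there differ by at most $H'=H+2m+2\log r$.

Let $\alpha(R,x)$ be the largest probability of any one value of $h(R_{T-m})$, for the white noise path from $R$. Apply Lemma 5(a) after the first mark. The level vector of $R_{T-m}$ is within the overshoot of that of the first marked cell of level at least $T-m$. So the average of $\alpha(R,x)$ over $x\in R$ is at most some $\alpha_L$, where $\alpha_L\to0$ as $L\to\infty$ for fixed $m$.

Hypercontractivity (Nelson (1973)) gives the following for standard Gaussian vectors $G,G'$ whose cross-covariance is $\rho'I$ with $|\rho'|\le\rho$:
$$\Pr(G\in A,\ G'\in A')\le\big(\Pr(G\in A)\Pr(G'\in A')\big)^{(1+\gamma)/2},\qquad\gamma=\frac{1-\rho}{1+\rho}.$$
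Apply this to the events that the two paths have given level vectors. Sum over pairs of vectors within distance $H'$, using $(pp')^{(1+\gamma)/2}\le p^{1+\gamma}+p'^{\,1+\gamma}$. The result is at most
$$CH'^d\big(\alpha(R,x)^\gamma+\alpha(R',x)^\gamma\big).$$
Now sum over $(R,R')$ and average over $X$ by (3). We obtain
$$\limsup_n\Pr(\mathcal E)\le C2^{-s/10}+C(1+s)^{2d}\big(\varepsilon(m)+H'^d\alpha_L^\gamma\big).$$
Let $L$, then $m$, then $s$ tend to infinity. ∎

**Proof of Theorem 1.** Put $t=T-L$, $D'=D^{t+s}$ and $Q_b=R^b_t(D')$. Let $O_b(R)$ be the report of tree $b$ grown on $D$ from the root $R$.

By Lemma 2(a), $Q_b=R^b_t(D)$ for all $b$, except with probability $C2^{-s/10}$. By Lemma 2(b), the cells $R^b_t(D)$ contain more than $\ell$ points of every class with probability tending to one as $L\to\infty$. On these events $O_b=O_b(Q_b)$.

Condition on $X$ and $D'$. The cells $Q_b$ are now fixed, and the only unknown data form a Poisson process in $K_{t+s}$. By Lemma 8, applied to $D'$, the expected number of its points in the pairwise intersections of the $Q_b$ tends to zero in probability. If those points are deleted, the reports depend on disjoint parts of the process. So the conditional joint law of the $O_b(Q_b)$ is within $o_P(1)$ of the product of its marginals.

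These marginals are $\mu_b(Q_b)$, where $\mu_b(R)$ is the law of $O_b(R)$ given $X$ and the data outside $K_{t+s}$. Let $\theta(R)$ be the average of $\theta_n$ over $R$. Call $R$ *flat* if the law of its data is within $\delta_n$ of the homogeneous model with parameter $\theta(R)$. By Lemma 3 and (F), if $\delta_n\to0$ slowly then $R^b_t$ is flat with probability tending to one. Also $\theta(R^b_t)-\theta_n(X)\to0$ in probability.

For $\varepsilon>0$ consider the event that $R$ is flat and $\|\mu_b(R)-\Lambda_b(\theta(R))\|>\varepsilon$. It is determined by $X$ and the data in $R$. By Lemma 7, its probability given $X\in R$ tends to zero as $n$ and then $L$ tend to infinity, uniformly over the cells that could be $R^b_t$. Lemma 2(b) transfers this to the selected cell.

By continuity of $\Lambda_b$, the conditional joint law is therefore close to $\bigotimes_b\Lambda_b(\theta_n(X))$. Average over $D'$. Let $n$, then $L$, then $s$ tend to infinity, and finally let $\varepsilon\to0$. ∎

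## 4 Why does the error rate fall?

It remains to bound the error of one tree.

**Lemma 9** *Consider a fully grown tree on a Poisson sample. The following hold for every $x$ and all large $n$, with constants depending only on $d$, $r$ and $\sup f/\inf f$.*

*(a) The leaf of $x$ is nonempty and has label $i$ with probability at least $c\,(\inf q_i)/\log^d(2/\eta)$.*

*(b) If there are two labels, and the minority label has constant probability $p\le1/2$, then its expected reported proportion is at most $Cp\log^{d+2}(2/p)$.*

*Proof.* (a) Choose $t$ so that $n2^{-t}$ is within a factor two of $c_0/\log^d(2/\eta)$, with $c_0$ small. Add a training point at $x$ with label $i$. By Lemma 2(b), the resulting cell $R_t$ contains no other training point with probability at least $1/2$. The path to $R_t$ is unchanged if we move the added point anywhere within its bins of $R_t$. This is a region of volume at least $c2^{-t}$.

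For a Poisson process, the expected sum of a function over its points equals the integral, against the intensity, of its expectation with one point added. Hence, in the original sample, $R_t$ contains exactly one point, with label $i$, with probability at least $cn2^{-t}\inf q_i$. In that case the leaf of $x$ contains this point and is pure.

(b) Put $m=\lceil\log(1/p)\rceil$. By Lemma 2(b), except with probability $Cp\log^d(2/p)$, the cell $R_{T-m}$ contains a majority point and $R_{T+m}$ is empty. A report containing a minority point must then come from a cell with level between $T-m$ and $T+m$.

In a fixed cell, the minority proportion exceeds $v$ with probability at most $p/v$. By Lemma 2(b), for $p\le v\le1$ this happens on the path at a given level with probability at most $C(p/v)\log^d(2/p)$. Integrate over $v$ and sum over the $2m+1$ levels. ∎

By Lemma 7 with the cube as root, these bounds pass to the laws $\Lambda_b(\theta)$. Tree $b$ sees only two labels, so there $\eta$ is $\min(P_b,1-P_b)$. The density is constant, so the constants depend only on $d$ and $r$.

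**Proof of Theorem 2.** By Theorem 1 we may take the reports to be independent with laws $\Lambda_b$. Let $i^*$ be the Bayes class and put $\zeta_b=|\hat p_b-Z_{i^*b}|$. The wrong label has probability at most $\tau$, so Lemma 9(b) gives
$$E\zeta_b\le\varepsilon:=C\tau\log^{d+2}(2/\tau).$$
We may assume $\varepsilon\le1/4$, as otherwise the claimed bound is trivial.

A class $i$ ties or beats $i^*$ only if the $\zeta_b$ average at least $1/2$ over the columns where their rows differ. There are at least $\Delta$ such columns. By Theorem 1 of Hoeffding (1963), this has probability at most $(4\varepsilon)^{\Delta/2}$. Sum over $i\ne i^*$.

For the single tree, sum Lemma 9(a) over the $k-1$ wrong classes, with $\eta=\tau/(k-1)$. ∎

**Proof of Theorem 3.** There are finitely many possible matrices and all are proper. So given $Z$ and $x$, we may again use independent reports with laws $\Lambda_b$.

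Let $P$ be the posterior probability of the group containing class $i$ in column $b$, and let $\varphi$ be the mean reported proportion of that group. In the homogeneous model, condition on the positions and binary labels, which fixes the tree. Each point of the group then has class $i$ with probability $q_i/P$. Hence $E[p_{ib}\mid Z]=q_i\varphi/P$, and
$$EU_{ii'}=(q_i-q_{i'})\,w_{ii'},$$
where $w_{ii'}$ is the average of $1\{i,i'\text{ in the same group}\}\,\varphi/P$ over all possible columns.

If $P\ge1/2$ then $\varphi\ge c$. This follows from Lemma 9(b) when $1-P$ is below a small constant, and from Lemma 9(a) otherwise.

Of the $2^{k-2}$ sets of classes containing $i$ and $i'$, at least half have probability at least $1/2$, as we see by complementing the other $k-2$ classes. After removing the full set, these account for a fraction at least $(2^{k-3}-1)/(2^{k-1}-1)\ge1/7$ of the columns. Thus $w_{ii'}\ge c/7$.

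Let $\zeta=\max_{i,i'}|U_{ii'}-EU_{ii'}|$. Apply Hoeffding's inequality to $U_{ii'}-E[U_{ii'}\mid Z]$, and its version for sampling without replacement to $E[U_{ii'}\mid Z]-EU_{ii'}$. Each exceeds $v$ in size with probability at most $2e^{-Bv^2/2}$. So $E\zeta\le C\sqrt{\log k/B}$.

The Bayes class $i^*$ has $\min_{i'}U_{i^*i'}\ge-\zeta$. So if the selected class $i$ differs from $i^*$, it has $U_{ii^*}\ge-\zeta$, and therefore $(q_{i^*}-q_i)w_{ii^*}\le2\zeta$. Take expectations. ∎

## 5 Conclusion

The coding explanation of ECOC needs independent errors, and the variance explanation of James and Hastie needs a low correlation between trees. For binned greedy trees under Assumption 1, both come from one mechanism. Different codings lead to leaves of very different shapes, and these leaves contain different training points.

Our results are asymptotic, with $d$, $k$, $B$, $\ell$ and $r$ fixed, and they give no rate in $n$. They do not cover pruned trees. Nor do they cover exact CART, which corresponds to letting $r$ grow with $n$. Its extreme end cuts would require a replacement for Lemma 2.

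## References

Allwein, E., Schapire, R. and Singer, Y. (2000) Reducing Multiclass to Binary: A Unifying Approach for Margin Classifiers, Journal of Machine Learning Research 1, 113-141

Arnould, L., Boyer, C. and Scornet, E. (2023) Is Interpolation Benign for Random Forest Regression?, Proceedings of AISTATS

Bolthausen, E. and Sznitman, A.-S. (2002) On the Static and Dynamic Points of View for Certain Random Walks in Random Environment, Methods and Applications of Analysis 9

Chatterjee, S. (2014) Superconcentration and Related Topics, Springer

Dietterich, T.G. and Bakiri, G. (1995) Solving Multiclass Learning Problems via Error-Correcting Output Codes, Journal of Artificial Intelligence Research 2, 263-286

Esseen, C.-G. (1958) On Mean Central Limit Theorems, Kungl. Tekniska Högskolans Handlingar 121

Feller, W. (1968) An Introduction to Probability Theory and Its Applications, Volume I, third edition, Wiley

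Guruswami, V. and Sahai, A. (1999) Multiclass Learning, Boosting, and Error-Correcting Codes, Proceedings of COLT

Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables, Journal of the American Statistical Association 58, 13-30

James, G. and Hastie, T. (1998) The Error Coding Method and PICTs, Journal of Computational and Graphical Statistics 7, 377-387

Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935) Note on the Differentiability of Multiple Integrals, Fundamenta Mathematicae 25, 217-234

Kong, E.B. and Dietterich, T.G. (1995) Error-Correcting Output Coding Corrects Bias and Variance, Proceedings of ICML, 313-321

Kumoi, G., Yagi, H., Kobayashi, M. and Hirasawa, S. (2026) The Reliability Function of Error-Correcting Output Codes with Noisy Binary Classifiers, arXiv:2611.33068

Langford, J. and Beygelzimer, A. (2005) Sensitive Error Correcting Output Codes, Proceedings of COLT

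Lin, Y. and Jeon, Y. (2006) Random Forests and Adaptive Nearest Neighbors, Journal of the American Statistical Association 101, 578-590

Nelson, E. (1973) The Free Markoff Field, Journal of Functional Analysis 12, 211-227

Nguyen, H.D., Khan, M.S., Kaegi, N., Ho, S.-S., Moore, J., Borys, L. and Lavalva, L. (2021) Ensemble Learning using Error Correcting Output Codes: New Classification Error Bounds, arXiv:2109.08967

Nummelin, E. (1978) A Splitting Technique for Harris Recurrent Markov Chains, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 43, 309-318

Ricci, F. and Aha, D.W. (1998) Error-Correcting Output Codes for Local Learners, Proceedings of ECML

Scornet, E., Biau, G. and Vert, J.-P. (2015) Consistency of Random Forests, Annals of Statistics 43, 1716-1741

Wager, S. and Athey, S. (2018) Estimation and Inference of Heterogeneous Treatment Effects using Random Forests, Journal of the American Statistical Association 113, 1228-1242
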